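\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Rx}{\mathcal{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dm}{d}
\DeclareMathOperator{\lev}{lev}

\title{Convergence of Averaged Relaxed Cutters:\\ A Short Proof and Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorems of D\'iaz Mill\'an, Lindstrom and Roshchina for the averaged composition of two relaxed cutters. A step of the method traces a triangle, and the squared distance to any feasible point drops by at least a weighted sum of the squares of its three sides. The operator properties and the decay of the residuals are read off from this one inequality. One limiting identity then gives both weak and strong convergence. No auxiliary lemma, composition theorem or theorem on Fej\'er monotone sequences is used. The proof also permits one of the two relaxations to be a reflection, and examples show why the remaining boundary cases must be excluded.
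\end{abstract}

\section{Introduction}

When the projection onto a convex set is expensive, one may project onto a hyperplane that separates the current point from the set. Operators of this kind are called \emph{cutters}. They were studied as a class by Bauschke and Combettes \cite{BC01}, and the book of Cegielski \cite{Ceg12} gives a full account.

We consider the \emph{feasibility problem} of finding a point of $A\cap B$, where $A$ and $B$ are closed convex subsets of a real Hilbert space. D\'iaz Mill\'an, Lindstrom and Roshchina \cite{DLR} analysed the method that applies a relaxed cutter for $A$, then one for $B$, and averages the outcome with the starting point. Their main result \cite[Theorem~4]{DLR} says that this operator is strictly quasinonexpansive and that its residuals vanish along the iterates. Weak and strong convergence are deduced in \cite[Theorem~5]{DLR}.

The known arguments pass through intermediate operator theory. One first proves that a relaxed cutter is strongly quasinonexpansive, either geometrically \cite[Theorem~3]{DLR} or by a short expansion (\cite[Theorem~2.1.39]{Ceg12}, \cite[Lemma~4]{CC}), and then carries this through the composition and the average. Alternatively, one proves that the composition is itself a relaxed cutter \cite{YO,Ceg23,CRZ} and then recovers the two residuals from it. In either case, two theorems on Fej\'er monotone sequences finish the proof, one for each mode of convergence (see \cite[Theorems~5.5 and~5.11]{BC}).

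This note has three aims.
\begin{enumerate}[label=(\roman*)]
\item We prove \cite[Theorems~4 and~5]{DLR} directly from the definition of a cutter, with one computation for each.
\item We determine for which of the parameters considered in \cite{DLR} the convergence theorem holds.
\item We settle a boundary case: with two reflections, the quasinonexpansivity in \cite[Theorem~4(i)]{DLR} holds with respect to $A\cap B$, which is what is proved there, but can fail with respect to the full fixed point set.
\end{enumerate}

Both computations have earlier sources. Adding the cutter inequalities along successive steps is the idea of Cegielski and Censor \cite[Lemma~7 and (22)]{CC}, who treat unrelaxed cutters. For two relaxed cutters it appears in the work of Cegielski \cite{Ceg23} and of Cegielski, Reich and Zalas \cite[Lemma~2.14]{CRZ}, which is the closest to ours. The limiting identity is the computation behind Opial's lemma \cite[Lemma~1]{Opial}. Our contribution is the form \eqref{eq:key} of the estimate and the direct route from it to all the conclusions.

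\subsubsection*{Outline}
Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:main} contains the two proofs, followed by examples for the boundary cases. Section~\ref{sec:imp} specialises to projections and subgradient projections, and Section~\ref{sec:disc} compares the proof with its predecessors.

\section{Background and preliminaries}\label{sec:prelims}

Throughout, $\HH$ is a real Hilbert space, $A,B\subseteq\HH$ are closed and convex, and $C:=A\cap B\neq\emptyset$. We write $P_S$ for the metric projection onto a nonempty closed convex set $S$, and $\dm(x,S):=\|x-P_Sx\|$.

\begin{definition}
An operator $\PP:\HH\to\HH$ with $\Fix\PP\neq\emptyset$ is a \emph{cutter} if $\langle x-\PP x,\,y-\PP x\rangle\le0$ whenever $x\in\HH$ and $y\in\Fix\PP$. Equivalently,
\begin{equation}\label{eq:cutter}
\langle y-x,\,\PP x-x\rangle\ \ge\ \|\PP x-x\|^2\qquad\forall x\in\HH,\quad\forall y\in\Fix\PP .
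\end{equation}
\end{definition}

Let $\PP_A$ and $\PP_B$ be cutters that fix the points of $A$ and of $B$ respectively, and put
\[
F:=\Fix\PP_A\cap\Fix\PP_B\ \supseteq\ C .
\]
In the usual implementations $F=C$, but we do not need this. For $\gamma,\mu\in[0,2)$ and $\lambda\in(0,1]$, define
\[
\Rx_A^\gamma:=\Id+(2-\gamma)(\PP_A-\Id),\qquad
\Rx_B^\mu:=\Id+(2-\mu)(\PP_B-\Id),
\]
\[
\TT:=\lambda\,\Rx_B^\mu\Rx_A^\gamma+(1-\lambda)\Id,\qquad x_{n+1}:=\TT x_n,
\]
where $x_0\in\HH$ is arbitrary. This is the operator $\TT^\lambda_{A^\gamma,B^\mu}$ of \cite{DLR}. The values $\gamma=0$ and $\mu=0$ give reflections, and $\lambda=1$ means that there is no averaging.

\begin{definition}
An operator $T:\HH\to\HH$ with $\Fix T\ne\emptyset$ is \emph{quasinonexpansive} if $\|Tx-y\|\le\|x-y\|$ for all $x\in\HH$ and $y\in\Fix T$. It is \emph{strictly quasinonexpansive} if, in addition, the inequality is strict whenever $x\notin\Fix T$.
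\end{definition}

We use only two facts about weak convergence. A bounded sequence has a weak sequential cluster point, and converges weakly if it has just one. A closed convex set contains the weak limits of its sequences.

\section{Convergence of the method}\label{sec:main}

The first theorem contains \cite[Theorem~4]{DLR}, with the case $\gamma=\mu=0$ of part (i) understood as in the introduction. Example~\ref{eg:notqne} shows that this reading is necessary.

\begin{theorem}\label{thm:main}
Let $\gamma,\mu\in[0,2)$ and $\lambda\in(0,1]$.
\begin{enumerate}[label=(\roman*)]
\item We have $\|\TT x-y\|\le\|x-y\|$ for all $x\in\HH$ and $y\in F$. If $(\gamma,\mu)\ne(0,0)$, then $\Fix\TT=F$, and so $\TT$ is quasinonexpansive.
\item If at most one of $\gamma$, $\mu$, $1-\lambda$ is zero (in particular, if $\gamma,\mu\in(0,2)$), then $\TT$ is strictly quasinonexpansive and
\[
\|x_n-\PP_Ax_n\|\to0,\qquad\|x_n-\PP_B\Rx_A^\gamma x_n\|\to0 .
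\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $x\in\HH$ and $y\in F$, and set
\[
u:=\Rx_A^\gamma x-x,\qquad v:=\Rx_B^\mu\Rx_A^\gamma x-\Rx_A^\gamma x,\qquad
\alpha:=\frac{\gamma}{2-\gamma},\qquad\beta:=\frac{\mu}{2-\mu};
\]
see Figure~\ref{fig:triangle}. Then $\TT x=x+\lambda(u+v)$, and $x\in F$ if and only if $u=v=0$. Since $1+\alpha=2/(2-\gamma)$ and $1+\beta=2/(2-\mu)$, inequality \eqref{eq:cutter} for $\PP_A$ at $x$ and for $\PP_B$ at $x+u$ reads
\[
2\langle y-x,\,u\rangle\ge(1+\alpha)\|u\|^2,\qquad
2\langle y-x-u,\,v\rangle\ge(1+\beta)\|v\|^2 .
\]
The sum of these is $2\langle y-x,\,u+v\rangle\ge\alpha\|u\|^2+\beta\|v\|^2+\|u+v\|^2$. Hence
\begin{align}
\|x-y\|^2-\|\TT x-y\|^2&=2\lambda\langle y-x,\,u+v\rangle-\lambda^2\|u+v\|^2\nonumber\\
&\ge\lambda\Big(\alpha\|u\|^2+\beta\|v\|^2+(1-\lambda)\|u+v\|^2\Big).\label{eq:key}
\end{align}

(i) The right side of \eqref{eq:key} is nonnegative, which is the first claim. Clearly $F\subseteq\Fix\TT$. If $\TT x=x$, then $v=-u$ and \eqref{eq:key} becomes $0\ge\lambda(\alpha+\beta)\|u\|^2$. When $\alpha+\beta>0$, this gives $u=v=0$, so $x\in F$.

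(ii) Now $\Fix\TT=F$ by (i), and at least two of the three weights in \eqref{eq:key} are positive. Each of $u$, $v$, $u+v$ is the sum or difference of the other two. So the right side of \eqref{eq:key} is positive unless $u=v=0$, which proves strictness.

Take $x=x_n$, with corresponding vectors $u_n,v_n$. The left side of \eqref{eq:key} tends to $0$, because the nonincreasing sequence $\|x_n-y\|^2$ converges. Thus two of $u_n$, $v_n$, $u_n+v_n$ tend to $0$, and then all three do. Therefore
\[
\PP_Ax_n-x_n=\frac{u_n}{2-\gamma}\to0,\qquad
\PP_B\Rx_A^\gamma x_n-x_n=u_n+\frac{v_n}{2-\mu}\to0 .\qedhere
\]
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.35,>=stealth]
\draw[gray,dashed] (1.5,-2) -- (3.25,1.5) node[above] {$H_A$};
\draw[gray,dashed] (2.2,1.2) -- (6.1,-1.4) node[right] {$H_B$};
\draw[blue,thick,->] (0,0) -- (3,-1.5) node[pos=.35,below left] {$u$};
\draw[blue,thick,->] (3,-1.5) -- (4.5,.75) node[pos=.3,right] {$v$};
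\draw[purple,thick,->] (0,0) -- (4.5,.75) node[pos=.22,above] {$u+v$};
\fill (0,0) circle (.035) node[left] {$x$};
\fill (3,-1.5) circle (.035) node[below] {$\Rx_A^\gamma x$};
\fill (4.5,.75) circle (.035) node[above] {$\Rx_B^\mu\Rx_A^\gamma x$};
\fill[purple] (2.25,.375) circle (.04) node[above] {$\TT x$};
\fill[red] (6,.3) circle (.04) node[right] {$y$};
\end{tikzpicture}
\caption{One step with $\gamma=\mu=\lambda=1/2$; the dashed lines are the cutting hyperplanes. In \eqref{eq:key} the sides $u$, $v$, $u+v$ carry the weights $\alpha$, $\beta$, $1-\lambda$.}\label{fig:triangle}
\end{figure}

The second theorem contains \cite[Theorem~5]{DLR}, where $\gamma,\mu\in(0,2)$ is assumed.

\begin{theorem}\label{thm:conv}
Let $\gamma,\mu\in[0,2)$ and $\lambda\in(0,1]$, with at most one of $\gamma$, $\mu$, $1-\lambda$ equal to zero. Assume that
\begin{enumerate}[label=(\Roman*)]
\item if $\|x_n-\PP_Ax_n\|\to0$, then $\dm(x_n,A)\to0$;
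\item if $\|x_n-\PP_B\Rx_A^\gamma x_n\|\to0$, then $\dm(x_n,B)\to0$.
\end{enumerate}
Then $(x_n)_{n\in\NN}$ has a weak limit in $A\cap B$. The convergence is strong in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $\dim\HH<\infty$;
\item $A$ or $B$ is compact;
\item for some $\kappa>0$, the bound $\dm(x,A\cap B)\le\kappa\max\{\dm(x,A),\dm(x,B)\}$ holds on a ball that is centred at a point of $A\cap B$ and contains $x_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}(i), for each $y\in C$ the sequence $\|x_n-y\|^2$ decreases to a limit $\ell(y)$. In particular $(x_n)$ is bounded. Let $z$ be any weak sequential cluster point. Theorem~\ref{thm:main}(ii) with (I) and (II) gives $x_n-P_Ax_n\to0$ and $x_n-P_Bx_n\to0$, so $z\in C$. Along a subsequence converging weakly to $z$, pass to the limit in
\[
\|x_n-y\|^2=\|x_n-z\|^2+2\langle x_n-z,\,z-y\rangle+\|z-y\|^2
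\]
to obtain
\begin{equation}\label{eq:limit}
\ell(y)=\ell(z)+\|z-y\|^2\qquad\forall y\in C .
\end{equation}
Thus $z$ is the unique minimiser of $\ell$ on $C$. So there is only one cluster point, and $x_n\rightharpoonup z$. Strong convergence means that $\ell(z)=0$.

(i) Weak and strong convergence coincide.

(ii) If, say, $A$ is compact, then a subsequence of $(P_Ax_n)$ converges strongly. The corresponding subsequence of $(x_n)$ does too, necessarily to $z$. Hence $\ell(z)=0$.

(iii) The iterates stay in the ball by Theorem~\ref{thm:main}(i), so $\dm(x_n,C)\to0$. By \eqref{eq:limit},
\[
\ell(z)\le\ell(P_Cx_n)\le\|x_n-P_Cx_n\|^2\to0 .\qedhere
\]
\end{proof}

This completes the proof of the results of \cite{DLR} named in the introduction. We turn to the parameters that have been left out.

\begin{example}[Two zero weights]\label{eg:sharp}
Let $\HH=\RR$ and use metric projections as the cutters.
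\begin{itemize}
\item If $\gamma=\mu=0$, take $A=B=\{0\}$. Then $\TT=\Id$ (compare \cite[Example~4]{DLR}).
\item If $\gamma=0$ and $\lambda=1$, take $A=\{0\}$ and $B=\RR$. Then $\TT=-\Id$.
\item If $\mu=0$ and $\lambda=1$, take $A=\RR$ and $B=\{0\}$. Then $\TT=-\Id$.
\end{itemize}
In each case (I) and (II) hold and $A\cap B=\{0\}$, but $|x_n|=|x_0|$ for every $n$. So the condition on $\gamma,\mu,\lambda$ in Theorem~\ref{thm:conv} cannot be weakened.
\end{example}

\begin{example}[Two reflections]\label{eg:notqne}
Let $\HH=\RR$, $A=B=\{0\}$, $\gamma=\mu=0$ and $\lambda\in(0,1]$. Put $\PP_B:=0$, and let $\PP_Ax:=0$ for $x\le1$ and $\PP_Ax:=1/2$ for $x>1$. Both are cutters with fixed point set $\{0\}$; the operator $\PP_A$ is the subgradient projector of \cite[Example~2]{DLR}. We have
\[
\TT x=x-2\lambda\,\PP_Ax=\begin{cases}x,&x\le1,\\ x-\lambda,&x>1.\end{cases}
\]
The point $y=1$ is fixed by $\TT$, while $x=1+\lambda/4$ satisfies $|\TT x-y|=3\lambda/4>\lambda/4=|x-y|$. Hence $\TT$ is not quasinonexpansive.
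\end{example}

\section{Implementations}\label{sec:imp}

Hypotheses (I) and (II) are easy to check for the two standard cutters. Under $\gamma,\mu\in(0,2)$, the following are \cite[Corollaries~1 and~2]{DLR}. Here $\gamma,\mu,\lambda$ may be as in Theorem~\ref{thm:conv}. For metric projections, this parameter range is known from the work of F\"alt and Giselsson \cite{FG}.

\begin{corollary}
If $\PP_A=P_A$ and $\PP_B=P_B$, then the conclusions of Theorem~\ref{thm:conv} hold.
\end{corollary}

\begin{proof}
Since $\PP_Ax_n\in A$ and $\PP_B\Rx_A^\gamma x_n\in B$, both (I) and (II) are satisfied.
\end{proof}

Given a convex function $f:\RR^N\to\RR$ with $\lev_{\le0}f\ne\emptyset$ and a selection $s$ of $\partial f$, the \emph{subgradient projector} sends $x$ to $x-f(x)s(x)/\|s(x)\|^2$ if $f(x)>0$, and to $x$ otherwise. The subgradient inequality shows that it is a cutter with fixed point set $\lev_{\le0}f$. The next argument is standard; see \cite[Section~4]{CC}.

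\begin{corollary}
Let $f,g:\RR^N\to\RR$ be convex, and suppose that $A=\lev_{\le0}f$ and $B=\lev_{\le0}g$ intersect. If $\PP_A$ and $\PP_B$ are subgradient projectors of $f$ and $g$, then $(x_n)$ converges to a point of $A\cap B$.
\end{corollary}

\begin{proof}
By the proof of Theorem~\ref{thm:main}, $(x_n)$ is bounded and $u_n,v_n\to0$. Subgradients of a finite convex function on $\RR^N$ are bounded on bounded sets \cite[Theorem~24.7]{Roc}. So there is $M$ with
\[
f(x_n)\le\frac{M\|u_n\|}{2-\gamma},\qquad g(x_n+u_n)\le\frac{M\|v_n\|}{2-\mu}\qquad\forall n\in\NN.
\]
By continuity, every cluster point of $(x_n)$ lies in $C$, and hence $\dm(x_n,C)\to0$. Thus (I) and (II) hold, and Theorem~\ref{thm:conv}(i) applies.
\end{proof}

\begin{remark}[Relaxation beyond reflection]\label{rem:beyond}
The derivation of \eqref{eq:key} uses only $\gamma,\mu<2$ and $\lambda>0$. If $\alpha+\beta>0$, its bracket equals
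\[
\Big(1-\lambda+\frac{\alpha\beta}{\alpha+\beta}\Big)\|u+v\|^2+\frac{\|\alpha u-\beta v\|^2}{\alpha+\beta},
\]
and $u,v$ are fixed linear combinations of $u+v$ and $\alpha u-\beta v$. Both proofs therefore go through whenever $\alpha+\beta>0$ and $0<\lambda<1+\alpha\beta/(\alpha+\beta)$. With $a=2-\gamma$ and $b=2-\mu$, these conditions read
\[
ab<4,\qquad 0<\lambda<\frac2\nu,\qquad\text{where}\quad\nu:=\frac{4(a+b-ab)}{4-ab}.
\]
This is the range supplied by the composition theorem of Cegielski \cite[Theorem~3.8]{Ceg23}; see also \cite[Theorem~2.15]{CRZ}.
\end{remark}

\section{Discussion}\label{sec:disc}

\subsection{Comparison with earlier proofs}

The shortest earlier route known to us is that of \cite{DLR} with its geometric lemma replaced by the expansion in \cite[Lemma~4]{CC}. It proves that lemma, applies it twice, and uses convexity of the squared norm for the average. It then needs a comparison of two cluster points for weak convergence and a separate Cauchy argument for strong convergence. Here \eqref{eq:key} does the work of the lemma, its two applications and the convexity step, and it also identifies $\Fix\TT$. Identity \eqref{eq:limit} does the work of both convergence arguments. The theorems are elementary, and the gain over this route is one of economy: fewer steps, none of them quoted.

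The proof in \cite{CRZ} starts from the same sum of cutter inequalities as ours, but uses it to show that $\Rx_B^\mu\Rx_A^\gamma$ is a relaxed cutter. This calls for the constant $\nu$ of Remark~\ref{rem:beyond} and a completed square with two sign cases \cite[Lemmas~2.13 and~2.14]{CRZ}. A further estimate \cite[Lemma~3.1]{CRZ} then bounds $u$ and $v$ in terms of $u+v$. That approach yields more, including regularity of the composition and linear rates. For the present theorems these steps are unnecessary, because \eqref{eq:key} keeps $u$ and $v$ visible.

\subsection{Conclusion}

The three parameters of the method weight the three sides of a triangle, and any two sides control the third. This explains both the convergence and its failure in Example~\ref{eg:sharp}. The estimate cannot be improved in general: for projections onto closed affine subspaces, \eqref{eq:cutter} is an equality, and so is \eqref{eq:key}.

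\end{document}
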